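# Training generative models via arbitrary two-sample tests: the exact sample cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data is needed before a generator that passes a two-sample test has learned the data distribution. Dziugaite, Roy and Ghahramani proposed this training criterion and implemented it by minimizing the maximum mean discrepancy (MMD). We answer the question for arbitrary tests and arbitrary families of generators. Suppose a test compares $n$ data points with $m$ generated points, each carrying at most $\kappa$ nats about its generator. Then minimizing the test's rejection rate over minibatches learns the family from $O(n(1+m\kappa))$ data points, however complex the generators or the test may be. A localized version gives a quadratic law relating learning to two-sample testing, with no convexity assumption. Both bounds are optimal up to universal constants. In particular, there is a family that the MMD test resolves from 100 points per sample and that no algorithm can learn. Finally, minimizing the MMD itself does not share these guarantees: on a family of small networks, every kernel needs exponentially more data, as much as it takes to memorize the distribution.

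## 1 Introduction

We are given i.i.d. data from an unknown distribution and a family of *generators* $G_\theta$, each of which turns noise into samples. The goal is to select a generator whose output distribution is close to that of the data. Likelihoods are typically unavailable, so generators must be judged by their samples.

Goodfellow et al. [1] assign this judgment to a discriminator trained alongside the generator. Dziugaite, Roy and Ghahramani [2] suggested that a fixed two-sample test could do the job: train until the test no longer tells generated points from data. Their *MMD nets*, proposed independently by Li, Swersky and Zemel [3], minimize the kernel statistic of Gretton et al. [4]. The analysis in [2] bounds the excess squared MMD under a fat-shattering hypothesis. Briol et al. [5] and Chérief-Abdellatif and Alquier [6] showed that no such hypothesis is needed when the expectation over the noise is exact. These bounds concern one statistic, and that statistic can be a weak measure of error in high dimensions [7, 8].

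The principle behind MMD nets raises a more basic question. Testing is often much easier than learning, and an optimizer searches a vast family for any generator that the test fails to reject. Does a good test yield a good learner at all, and at what cost?

The closest results concern particular models. Gerber and Polyanskiy [9] observed, for several classical nonparametric classes, that estimation to accuracy $\varepsilon$ takes about $\varepsilon^2n^2$ samples when goodness-of-fit testing takes $n$. They suggested that this relation might be universal. Jia and Polyanskiy [10] proved the upper bound, up to a logarithm, for Gaussian means in an orthosymmetric convex set. Generator families are far from convex, and for them the goodness-of-fit statement is false (Section 5.1).

We show that the relation holds as an upper bound for *two-sample* tests with no geometric assumption. It carries one additional factor, which measures the information in a sample (Theorems 1 and 3). The learner simply minimizes how often the test rejects. We also show that the bounds are sharp (Theorem 4), and that no choice of kernel makes the original MMD objective attain them (Theorem 5).

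Several of our tools come from elsewhere. The proof of Theorem 1 is a PAC-Bayes argument [11, 12], with the law of a generated minibatch in the role of the posterior. A two-sample test resembles a simultaneous-message protocol for equality, and Blais, Canonne and Gur [13] used such protocols to prove lower bounds for specific testing problems. On a finite space, Theorem 1 is a statistical counterpart of the sampling argument of Babai and Kimmel [14]. The packing bound in Theorem 2(b) is essentially the information-cost form of their lower bound; see [15, 16]. The test in Section 5.1 adapts the row-and-column protocol of Ambainis [17].

## 2 Learning to sample as testing

Let $p_\theta$, for $\theta\in\Theta$, be the law of $G_\theta(W)$ on a measurable space $\mathbb X$, where $W$ is the noise. The data $X_1,\dots,X_N$ are i.i.d. from $p_{\rm data}$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, and $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. Logarithms are natural, and $\delta\in(0,1)$ throughout.

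### 2.1 MMD nets

Fix a positive semidefinite kernel $k$ and i.i.d. noise inputs $W_1,\dots,W_M$, independent of the data. With $y_i=G_\theta(W_i)$, an MMD net minimizes

$$
J(\theta)=\frac1{M(M-1)}\sum_{i\ne i'}k(y_i,y_{i'})-\frac2{MN}\sum_{i,l}k(y_i,X_l).\tag{1}
$$

Adding the average of $k$ over pairs of distinct data indices gives the unbiased statistic $\mathrm{MMD}_u^2$. By $M=\infty$ we mean that (1) is replaced by its expectation over the noise.

### 2.2 General two-sample tests

**Definition 1 (test).** An *$(n,m)$-statistic* is a measurable map $T:\mathbb X^n\times\mathbb X^m\to[0,1]$. Its *rejection rate* is

$$
R(p,p')=\int T\,d(p^{\otimes n}\otimes p'^{\otimes m}),
$$

and we abbreviate $R(p_\theta,p_{\theta'})$ to $R(\theta,\theta')$. Given a distance $\rho$, we call $T$ a *test at resolution $\varepsilon$* if

- $R(\theta,\theta)\le1/3$ for all $\theta$, and
- $R(\theta,\theta')\ge2/3$ whenever $\rho(p_\theta,p_{\theta'})>\varepsilon$.

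Nothing is required of other pairs, or of distributions outside the family. The statistic may tune a bandwidth, solve a transport problem, or fit a classifier on the two samples it receives.

## 3 Minimizing the rejection rate

Let $S$ be a uniformly random ordered $n$-tuple of distinct data indices. We train by minimizing

$$
\hat R(\theta)=E_{S,W}\,T\big(X_S,\,(G_\theta(W_1),\dots,G_\theta(W_m))\big).\tag{2}
$$

A generator *passes* if $\hat R(\theta)\le1/2$. Evaluating $T$ on one minibatch with fresh noise gives an unbiased estimate of (2). So for differentiable $T$ one can run ordinary stochastic gradient descent, with no discriminator to maintain.

One may also fix $M$ noise inputs in advance, as in [2], and draw the $m$ inputs among them without replacement. We denote that objective by $\hat R_M$.

## 4 Generalization bounds for two-sample tests

Our bounds depend on how much one output can reveal about the generator.

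**Definition 2 (information radius).** A family has *radius at most $\kappa$* if some probability measure $\nu$ satisfies $\mathrm{KL}(p_\theta\|\nu)\le\kappa$ for all $\theta$.

Every family on a finite space has radius at most $\log|\mathbb X|$. Every family of networks with outputs of norm at most $r$, followed by $N(0,\sigma^2I)$ noise, has radius at most $r^2/(2\sigma^2)$. Neither bound involves the size of the network.

**Theorem 1 (estimation error).** *Let $T$ be any $(n,m)$-statistic and let the family have radius at most $\kappa$. For any $p_{\rm data}$ and any $N\ge n$, with probability at least $1-\delta$,*

$$
\sup_{\theta}\big|\hat R(\theta)-R(p_{\rm data},p_\theta)\big|\le\sqrt{\frac{n\,(m\kappa+\log(2/\delta))}{N}}.\tag{3}
$$

All proofs are collected in Appendix A. Making the right side of (3) smaller than $1/6$ gives the following.

**Corollary 1 (tests are learners).** *Suppose also that $T$ is a test at resolution $\varepsilon$, that $p_{\rm data}$ belongs to the family, and that*

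$$
N>36\,n\,(m\kappa+\log(2/\delta)).
$$

*With probability at least $1-\delta$, the true generator passes, and every generator that passes is within $\varepsilon$ of $p_{\rm data}$.*

Read in reverse, this is a lower bound on batch sizes. If a family takes $N^*$ points to learn, then every test for it has $n(1+m\kappa)\gtrsim N^*$, however well it is tailored to the family.

Generators with singular output distributions on $[0,1]^D$ are covered whenever $T$ is $A$-Lipschitz in its second argument for the sup norm. Rounding each output coordinate to one of $\lceil A/\xi\rceil$ values changes $R$ and $\hat R$ by at most $\xi/2$ each. Hence (3) holds for *all* such generators at once, with $\kappa=D\log\lceil A/\xi\rceil$ and an additional error $\xi$.

The next result shows that, after redundant generators are discarded, a complexity bound holds automatically. This lets us treat fixed noise.

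**Theorem 2 (complexity and fixed noise).** *Let $T$ be any $(n,m)$-statistic, let the family have radius at most $\kappa$, and let $0<\xi\le1$. Put*

$$
d_T(\theta',\theta'')=\sup_\theta|R(\theta,\theta')-R(\theta,\theta'')|,\qquad H=\frac{14(1+n\kappa)(1+m\kappa)}{\xi^2}.
$$

*(a) There is a $\xi$-cover $\Theta_0\subset\Theta$ for $d_T$ with $\log|\Theta_0|\le H$.*

*(b) If $T$ is a test at resolution $\varepsilon$, then any set of generators at pairwise distances greater than $\varepsilon$ has log-cardinality at most $126(1+n\kappa)(1+m\kappa)$.*

*(c) Suppose $p_{\rm data}$ belongs to the family, $N\ge n$ and $M\ge m$. If $\hat\theta$ minimizes $\hat R_M$ over $\Theta_0$, then with probability at least $1-2\delta$,*

$$
R(p_{\rm data},p_{\hat\theta})-\inf_{\theta\in\Theta}R(p_{\rm data},p_\theta)\le\xi+2\sqrt{\frac{n(m\kappa+\log\frac2\delta)}N}+2\sqrt{\frac{m(H+\log\frac2\delta)}M}.
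$$

At fine resolution the global radius is wasteful, since only generators near the truth are hard to reject. For the rest of this section, $\rho=h$.

**Definition 3 (regularity).** A family is *$b$-regular*, where $b\ge1$, if for all $\theta$ and $\eta>0$ the subfamily $\{p_{\theta'}:h(p_{\theta'},p_\theta)\le\eta\}$ has radius at most $b\eta^2$.

**Lemma 1.** *If $p_\theta\le Bp_{\theta'}$ for all $\theta,\theta'$, the family is $(2+\log B)$-regular. Every family on a finite space is $(6+3\log(8|\mathbb X|))$-regular.*

Let $n(\eta)$ be the least $n$ for which an $(n,n)$-test at resolution $\eta$ exists. Set $n(\eta)=0$ if no two members of the family are more than $\eta$ apart.

**Theorem 3 (quadratic law).** *Let the family be $b$-regular and contain $p_{\rm data}$. Suppose*

$$
N\ge3000\,\Lambda\log(2/\delta),\qquad\text{where }\ \Lambda=b\,\sup_{\eta\ge\varepsilon}\eta^2n(\eta)^2 .
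$$

*There are finitely many tests, chosen independently of the data, with the following property. With probability at least $1-\delta$, the true generator passes them all, and every generator that passes them all is within Hellinger distance $\varepsilon$ of $p_{\rm data}$.*

When $\eta\,n(\eta)$ is nonincreasing, the sample size is $O(b\,\varepsilon^2n(\varepsilon)^2)$. This is the relation observed in [9], now as an upper bound for arbitrary families.

Minibatch objectives are also universal. Say that $T$ has *margin* $\gamma$ if $R(\theta,\theta')\ge R(\theta,\theta)+\gamma$ whenever $h(p_\theta,p_{\theta'})>\varepsilon$. By Theorem 1, minimizing such a statistic learns from $O(n(1+m\kappa)/\gamma^2)$ points. The converse is as follows.

**Proposition 1 (learners are objectives).** *Suppose $p_\theta\le Bp_{\theta'}$ for all $\theta,\theta'$, where $B\ge2$. Suppose an estimator $\hat p$, based on $m$ points and taking values in the family, satisfies $E\,h^2(\hat p,p_\theta)\le\varepsilon^2/(12+4\log B)$ for all $\theta$. Then some $(1,m)$-statistic has margin $\varepsilon^2/(8\log B)$.*

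Thus, for each such family, the least product $nm$ of batch sizes achieving this margin matches the sample complexity of learning. The match is up to factors, in sample size and accuracy, that depend only on $\varepsilon$ and $B$.

## 5 Lower bounds

### 5.1 Rows of hidden matrices

Fix integers $K\ge1$ and $s\ge6$, and let $\lambda\in(0,1]$. A parameter is a list $\theta=(A_1,\dots,A_K)$ of symmetric $s\times s$ sign matrices. It has $F=Ks(s+1)/2$ free entries. Let $\Theta$ be a maximal set of such lists in which any two differ in more than $F/4$ free entries.

With probability $1-\lambda$ the generator outputs a blank. Otherwise it picks $d\le K$ and $i\le s$ uniformly and outputs $(d,i,\text{row }i\text{ of }A_d)$.

**Theorem 4 (sharpness).** *This family has radius at most $\kappa=\lambda s\log2$ and is $3s$-regular. Distinct members are at Hellinger distance between $\sqrt\lambda/2$ and $\sqrt{2\lambda}$. Suppose $\lambda\min(n,m)\ge72$ and $K=\lfloor\lambda^2nm/72\rfloor$. Then:*

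*(a) A single $(n,m)$-test works at every resolution.*

*(b) Any algorithm that achieves Hellinger error at most $\sqrt\lambda/5$ with probability $2/3$ on every member needs $N\ge nm\kappa/3400$.*

*(c) $\log|\Theta|\ge nm\kappa^2/1200$.*

So Corollary 1 and Theorem 2(b) are optimal jointly in $n$, $m$ and $\kappa$. Theorem 3 is optimal too. With $m=n$ and $\varepsilon=\sqrt\lambda/5$ we have $\Lambda\le6s\lambda n^2$, which matches (b). When $s\ge\log K$, an output has $O(s)$ bits, so the factor $\log|\mathbb X|$ is also necessary.

Two-sample testing is essential here. Take $\lambda=1$ and $s=6$. A goodness-of-fit tester that *knows* $p_\theta$ needs only $O(1)$ points, because it can check whether they lie in the support of $p_\theta$. Learning still needs $\Omega(K)$ points.

Letting $s$ grow shows that, with no bound on information, passing a test says nothing about learning.

**Corollary 2 (testable but not learnable).** *There is a countable family on $\ell^2$, with distinct members at Hellinger distance at least $1/2$, with the following properties. The rule "reject if $\mathrm{MMD}_u^2>0$", with the linear kernel and 100 points per sample, is a test at every resolution. No algorithm learns the family to Hellinger error $1/5$ from a bounded number of points.*

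### 5.2 Parabolas

Objective (2) applies the test to each minibatch and then averages. Objective (1) averages raw kernel values. The following family shows that the difference matters, even if the kernel is designed for the family.

Let $q\ge10^5$ be prime and let $\mathbb X=\mathbb F_q^2$. A parameter consists of two points $a_1<a_2$ of $\mathbb X$, in lexicographic order, and three numbers $j,\alpha,\beta\in\{0,\dots,q-1\}$. The noise $(U,V)$ is uniform on $\{0,\dots,4q-1\}\times\mathbb F_q$, and

$$
G_\theta(U,V)=\begin{cases}a_1&U<q+j,\\ a_2&q+j\le U<3q,\\ (V,\ jV^2+\alpha V+\beta)&U\ge3q.\end{cases}
$$

In binary encoding, this map is computed by a Boolean circuit of size $O(\log^2q)$, and hence by a ReLU network of that size.

**Theorem 5 (no kernel suffices).** *There is a universal $c>0$ such that the following hold.*

*(a) A single $(100,100)$-test works at every resolution. Minimizing its rejection rate recovers the true generator with probability $1-\delta$ from $O(\log(q/\delta))$ points.*

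*(b) Let $k$ be any nonconstant positive semidefinite kernel on $\mathbb X$, possibly depending on $N$ and $M$. Let $2\le M\le\infty$ and $\min(N,M)\le cq$. Then for some $p_{\rm data}$ in the family, with probability at least $c$, every minimizer $\hat\theta$ of (1) has $\mathrm{TV}(p_{\hat\theta},p_{\rm data})\ge1/5$.*

*(c) For the kernel $\mathbf 1\{x=y\}$ with $M=\infty$, the expected total variation error is at most $2\sqrt{(q+2)/N}$.*

The best kernel therefore needs $\Theta(q)$ points to reach a small constant expected error, and each distribution is supported on at most $q+2$ points. By contrast, the adversarial minimum-distance estimator of Yatracos [18] needs $O(\log|\Theta|)=O(\log q)$ points.

The lower bound is not special to total variation. Composing $G_\theta$ with a binary code of constant relative distance gives a constant error in Wasserstein distance for the normalized Hamming metric.

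## 6 Conclusion

Any two-sample test can serve as a training objective, and the worst-case cost in data is the product of its two batch sizes and the information in one sample. The guarantee applies to the rejection rate of the test. It can fail for the raw MMD under every kernel.

These results are statistical, and they do not assert that gradient descent finds a passing generator. The family in Theorem 5 is constructed for the purpose. We leave open whether the same lower bound holds for exact minimization over all networks of a given size.

## A Proofs

We first record four known results.

**Hoeffding [19].** Let $U$ be the average of a $[0,1]$-valued function over all ordered $n$-tuples of distinct members of an i.i.d. sample of size $N$. With $L=\lfloor N/n\rfloor$, we have $Ee^{t(U-EU)}\le e^{t^2/(8L)}$ for all real $t$. Consequently $\Pr(|U-EU|>u)\le2e^{-2Lu^2}$.

**Donsker–Varadhan [20].** For bounded $f$, $\int f\,dp\le\mathrm{KL}(p\|\nu)+\log\int e^f d\nu$.

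**Fano [20].** Let $\theta$ be uniform on a finite family $\Theta$ of radius at most $\kappa$, with $|\Theta|\ge2$. Any rule based on $N$ draws from $p_\theta$ identifies $\theta$ with probability at most $(N\kappa+\log2)/\log|\Theta|$.

**Comparison of divergences [20, 21].** We have $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}$, and $h^2(p^{\otimes n},p'^{\otimes n})\le nh^2(p,p')$. If $p\le B\nu$, then

$$
\mathrm{KL}(p\|\nu)\le(2+\log B)\,h^2(p,\nu).\tag{4}
$$

### Proof of Theorem 1

For $y\in\mathbb X^m$, let

$$
f(y)=E_S\,T(X_S,y)-\int T(x,y)\,p_{\rm data}^{\otimes n}(dx).
$$

This random function does not depend on $\theta$, and

$$
\hat R(\theta)-R(p_{\rm data},p_\theta)=\int f\,dp_\theta^{\otimes m}.
$$

Put $L=\lfloor N/n\rfloor$, $a=m\kappa+\log(2/\delta)$ and $t=\sqrt{8La}$. Hoeffding's bound for each $y$, together with Fubini's theorem, gives $E\int e^{tf}d\nu^{\otimes m}\le e^{t^2/(8L)}$. By Markov's inequality, with probability at least $1-\delta/2$,

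$$
\log\int e^{tf}d\nu^{\otimes m}\le\frac{t^2}{8L}+\log\frac2\delta .
$$

We have $\mathrm{KL}(p_\theta^{\otimes m}\|\nu^{\otimes m})\le m\kappa$. So on this event the Donsker–Varadhan inequality gives, for all $\theta$ simultaneously,

$$
\int f\,dp_\theta^{\otimes m}\le\frac at+\frac t{8L}=\sqrt{\frac a{2L}}\le\sqrt{\frac{na}N}.
$$

The same argument applied to $-f$ completes the proof. ∎

### Proof of Theorem 2

Let $\Theta'$ be a finite set with at least two elements and pairwise $d_T$-distances greater than $\xi$. Suppose we observe

$$
N'=\lceil4m(n\kappa+\log4)/\xi^2\rceil
$$

draws from $p_{\theta'}$, for an unknown $\theta'\in\Theta'$. Apply Theorem 1 with the two arguments of $T$ exchanged and $\delta=1/2$. With probability at least $1/2$, it yields an estimate of the whole function $\theta\mapsto R(\theta,\theta')$ with uniform error at most $\xi/2$. Such an estimate identifies $\theta'$.

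Since $N'\le5m(n\kappa+\log4)/\xi^2$, Fano's inequality gives

$$
\log|\Theta'|\le2N'\kappa+2\log2\le H .
$$

A maximal separated set is therefore finite, and it is a $\xi$-cover. This proves (a).

For (b), if $\theta'$ and $\theta''$ are more than $\varepsilon$ apart, then $d_T(\theta',\theta'')\ge R(\theta',\theta'')-R(\theta',\theta')\ge1/3$. Let $\xi$ increase to $1/3$ in the packing bound.

For (c), condition on the data. For each $\theta$, $\hat R_M(\theta)$ is an average over $m$-tuples of noise inputs, with mean $\hat R(\theta)$. Hoeffding's inequality and a union bound give

$$
\max_{\Theta_0}|\hat R_M-\hat R|\le\sqrt{m(H+\log(2/\delta))/M}
$$

with probability at least $1-\delta$. Adding (3) gives a uniform bound on $|\hat R_M(\theta)-R(p_{\rm data},p_\theta)|$ over $\Theta_0$. The excess of $\hat\theta$ over the best element of $\Theta_0$ is at most twice that bound. By (a), passing from $\Theta_0$ to $\Theta$ costs at most $\xi$. ∎

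### Proof of Lemma 1

The first claim is (4), with $\nu$ the center of the ball.

For the second, we may assume $\eta^2\le2$. Let $u$ be uniform on $\mathbb X$, and set $\nu=(1-\eta^2/4)p_\theta+(\eta^2/4)u$. By convexity, $h^2(p_\theta,\nu)\le\eta^2/2$. So any $p'$ with $h(p',p_\theta)\le\eta$ has $h^2(p',\nu)\le3\eta^2$. For every $x$, such a $p'$ also satisfies

$$
p'(x)\le\big(\sqrt{p_\theta(x)}+\eta\big)^2\le2p_\theta(x)+2\eta^2\le8|\mathbb X|\,\nu(x).
$$

Now apply (4). ∎

### Proof of Theorem 3

Put $\eta_j=2^j\varepsilon$ for $j\ge0$. Call $j$ *active* if some pair in the family is at a distance in $(\eta_j,2\eta_j]$. Since $h\le\sqrt2$, finitely many indices are active. If none is, every generator is within $\varepsilon$ of the truth.

Otherwise let $j_0$ be the least active index. For each active $j$, choose a test $T_j$ at resolution $\eta_j$ with both batch sizes equal to $n_j=n(\eta_j)$.

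The test $T_j$ distinguishes some pair at distance at most $2\eta_j$. Hence $1/3\le2\eta_j\sqrt{n_j}$, that is, $n_j\eta_j^2\ge1/36$. Writing $i=j-j_0$, we deduce

$$
\Lambda\ge(\eta_jn_j)(\eta_{j_0}n_{j_0})\ge2^in_j/36.\tag{5}
$$

In particular, $N\ge n_j$.

Apply Theorem 1 to $T_j$ and the subfamily within distance $2\eta_j$ of $p_{\rm data}$, with failure probability $\delta_j=2^{-i-1}\delta$. This subfamily is nonrandom and has radius at most $4b\eta_j^2$. By (5),

$$
n_j\Big(4b\eta_j^2n_j+\log\frac2{\delta_j}\Big)\le4\Lambda+36\Lambda\,2^{-i}(i+2)\log\frac2\delta\le78\,\Lambda\log\frac2\delta<\frac N{36}.
$$

So, with probability at least $1-\delta$, each test's empirical rejection rate is within less than $1/6$ of its mean throughout its subfamily.

On this event the truth passes every test. A generator farther than $\varepsilon$ from the truth is at a distance in $(\eta_j,2\eta_j]$ for some active $j$, and it fails $T_j$. ∎

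### Proof of Proposition 1

Fix a member $\nu$ of the family, and define

$$
T(x,y)=\frac12-\frac1{2\log B}\log\frac{d\hat p_y}{d\nu}(x)\in[0,1],
$$

where $\hat p_y$ is the estimate computed from $y$. Write $E_\theta$ for expectation over $y\sim p_\theta^{\otimes m}$. Then

$$
2\log B\,\big(R(\theta,\theta')-R(\theta,\theta)\big)=E_{\theta'}\mathrm{KL}(p_\theta\|\hat p_y)-E_\theta\mathrm{KL}(p_\theta\|\hat p_y).
$$

Put $r=\varepsilon^2/(12+4\log B)$. The subtracted term is at most $(2+\log B)r$ by (4). If $h(p_\theta,p_{\theta'})>\varepsilon$, the first term is at least $E_{\theta'}h^2(p_\theta,\hat p_y)\ge\varepsilon^2/2-r$. The difference is at least $\varepsilon^2/4$. ∎

### Proof of Theorem 4

*Geometry.* A Hamming ball of radius $F/4$ contains at most a fraction $e^{-F/8}$ of the cube. By maximality,

$$
\log|\Theta|\ge F/8\ge Ks^2/16.\tag{6}
$$

Two members differ in at least one eighth of all $Ks^2$ entries, and hence in at least one eighth of the rows. Their squared Hellinger distance is $2\lambda$ times the fraction of differing rows, which gives the stated range.

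Let $\nu$ output a blank with probability $1-\lambda$ and a uniform triple otherwise. Then $\mathrm{KL}(p_\theta\|\nu)=\lambda s\log2=\kappa$. A ball of radius $\eta<\sqrt\lambda/2$ contains one member, and for larger $\eta$ we have $\kappa\le3s\eta^2$. This proves regularity.

*Testing.* Say that $(d,i,r)$ and $(d',i',r')$ *conflict* if $d=d'$ and $r_{i'}\ne r'_i$. Reject if a point of the first sample conflicts with a point of the second. Because the matrices are symmetric, this never happens when the two generators agree.

When they differ, a given pair conflicts with probability $\pi\ge\lambda^2/(8K)$. Conditionally on either of its points, it conflicts with probability at most $\lambda/K$. Pairs that share no point are independent. So the number $Z$ of conflicts has mean $nm\pi$ and variance at most $nm\pi\,(1+(n+m)\lambda/K)$. By Chebyshev's inequality,

$$
\Pr(Z=0)\le\frac{8K}{\lambda^2nm}+\frac8{\lambda n}+\frac8{\lambda m}.\tag{7}
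$$

Under the hypotheses this is at most $1/3$, which proves (a).

*Learning.* An estimate with error at most $\sqrt\lambda/5$ identifies $\theta$. Fano's inequality and (6) give $N\kappa\ge Ks^2/24-\log2$. Since $s\ge6$, this implies

$$
N\ge\frac{Ks^2}{48\kappa}.\tag{8}
$$

Substituting $K\ge\lambda^2nm/144$ into (8) and (6) gives (b) and (c). ∎

### Proof of Corollary 2

Inequalities (7) and (8) hold for every $K$. Take $K=1$ and $\lambda=1$. Represent an output by the $s\times s$ array that keeps row $i$ and column $i$ of $A_1$ and is zero elsewhere. Form the union of these families over all $s\ge2\cdot10^5$, placing different values of $s$ in orthogonal coordinates of $\ell^2$.

First let the two generators have the same $s$. The 200 sampled row indices are distinct with probability at least $0.9$. On this event, any two arrays overlap in exactly two entries. Their inner product is $-2$ if they conflict and $2$ otherwise. Hence $\mathrm{MMD}_u^2$ equals eight times the fraction of conflicting pairs. By (7), the error probability is at most $0.1+0.17<1/3$.

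If the values of $s$ differ, the statistic equals $4$ whenever the indices within each sample are distinct. This again has probability at least $0.9$.

Finally, (8) shows that learning needs $N\ge s/34$ for every $s\ge 2\cdot10^5$. ∎

### Proof of Theorem 5

We first check that distinct members are at total variation distance at least $1/5$. If their parabolas differ, at least $q-4$ points of one parabola lie outside the support of the other distribution, and these carry mass at least $(q-4)/(4q)$. If the parabolas agree, some point has mass at least $1/4$ under one member and at most $1/(4q)$ under the other.

**(a)** Each branch of $G_\theta$ has probability at least $1/4$. In 100 draws, some branch occurs fewer than three times with probability below $0.01$. The probability that two draws from the parabola coincide, or that one equals $a_1$ or $a_2$, is at most $5200/q<0.06$.

Outside these events, $a_1$ and $a_2$ are the only repeated values, and the remaining points determine the parabola. The test decodes both samples in this way and accepts when the results agree. Its error is at most $0.14$. Apply Corollary 1 with $\kappa=2\log q$.

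**(c)** Let $p_N$ be the empirical distribution. The estimator minimizes $\|p_\theta-p_N\|_2$, so

$$
E\|p_{\hat\theta}-p_{\rm data}\|_2\le2E\|p_N-p_{\rm data}\|_2\le2/\sqrt N .
$$

Now write $\mathrm{TV}=\sum_x(p_{\rm data}(x)-p_{\hat\theta}(x))_+$ and apply Cauchy–Schwarz on the support of $p_{\rm data}$.

**(b)** Write $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ and $\mu_\theta=\int\Phi\,dp_\theta$. Rescale so that $\Phi(\mathbb X)$ has diameter one. Choose $a_1<a_2$ attaining the diameter, and put $e=\Phi(a_1)-\Phi(a_2)$.

*Step 1: parabolas that the kernel barely sees.* Fix $j$ and draw $\alpha,\beta$ uniformly. The $q$ points $(v,jv^2+\alpha v+\beta)$ are pairwise independent, and each is uniform in its column. So the average of $\Phi$ over the parabola has expected squared distance at most $1/q$ from the average of $\Phi$ over $\mathbb X$.

Choose $\alpha,\beta$ for which this squared distance is at most $1/q$, and call the resulting parameter $\theta_j$. Then

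$$
\Delta:=\mu_{\theta_j}-\mu_{\theta_0}=\frac j{4q}\,e+r,\qquad\|r\|\le\frac1{2\sqrt q}.
$$

Let $L=\min(N,M)$, and let $g\in(0,1/10)$ be a universal constant to be fixed below. Assume $L\le g^2q/25$ and take $j=\lceil4qg/\sqrt L\rceil$, which is less than $q$. Then $j/(4q)\in[g/\sqrt L,\,2g/\sqrt L]$ and $\|r\|\le g/(10\sqrt L)$. Hence

$$
\|\Delta\|^2\le5g^2/L,\qquad\langle\Delta,e\rangle\ge0.9\,g/\sqrt L.\tag{9}
$$

Let $p_{\rm data}=p_{\theta_0}$ and $Z=L\,(J(\theta_j)-J(\theta_0))$. It suffices to show that $\Pr(Z<0)$ is at least a universal constant, since on that event the truth is not a minimizer.

*Step 2: moments of $Z$.* By unbiasedness, $EZ=L\|\Delta\|^2\le5g^2$.

Let $\hat\mu_\theta$ and $\hat\mu_X$ be the empirical feature means of the generated points and of the data. Let $s_\theta^2\in[0,1]$ be the average of $\|\Phi(y_i)-\hat\mu_\theta\|^2$. Expanding (1) gives

$$
J(\theta)=\|\hat\mu_\theta-\hat\mu_X\|^2-\frac{s_\theta^2}{M-1}-\|\hat\mu_X\|^2 .
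$$

For $M=\infty$, read $\hat\mu_\theta=\mu_\theta$ and omit the middle term. The last term cancels in $Z$. An average of $l$ i.i.d. centered vectors of norm at most one has fourth moment at most $3/l^2$. Together with (9), this gives $EZ^2\le C_0^2$ for a universal $C_0$ that does not depend on $g$.

*Step 3: $Z$ fluctuates.* For a noise input $w=(u,v)$, define

$$
\psi(w)=\mathbf 1\{u<q\}-\mathbf 1\{2q\le u<3q\}.
$$

Both generators output $a_1$ on the first event and $a_2$ on the second. Therefore $E\psi(W)=0$, and $E[\psi(W)\Phi(G_\theta(W))]=e/4$ for $\theta\in\{\theta_0,\theta_j\}$.

Represent the data as $X_l=G_{\theta_0}(W'_l)$ with independent noise $W'_l$. Only the terms of (1) that involve a given input can correlate with its value of $\psi$. Summing those terms gives

$$
E[Z\psi(W'_l)]=-\frac L{2N}\langle\Delta,e\rangle,\qquad E[Z\psi(W_i)]=\frac L{2M}\langle\Delta,e\rangle .
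$$

Let $\zeta=L^{-1/2}\sum\psi$, where the sum runs over the $W'_l$ if $N\le M$ and over the $W_i$ otherwise. By (9), $|E[Z\zeta]|\ge0.45g$. Since $\zeta$ is a normalized sum of independent symmetric variables bounded by one, $E\zeta^6\le15$.

*Step 4: conclusion.* Let $\pi=\Pr(Z<0)$. By Cauchy–Schwarz,

$$
E|Z|=EZ+2EZ_-\le5g^2+2C_0\sqrt\pi .
$$

Hölder's inequality with exponents $3/2$, $6$ and $6$ now gives

$$
0.45\,g\le(E|Z|)^{2/3}(EZ^2)^{1/6}(E\zeta^6)^{1/6}\le(15C_0^2)^{1/6}\big(5g^2+2C_0\sqrt\pi\big)^{2/3}.
$$

Thus $5g^2+2C_0\sqrt\pi\ge c_1g^{3/2}$ for a universal $c_1>0$. Fix $g$ small enough that $5g^2\le c_1g^{3/2}/2$. Then $\pi\ge c_1^2g^3/(16C_0^2)$. Take $c$ to be the smaller of this number and $g^2/25$. ∎
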